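# Trading Rate Between the Two Hops of the Gaussian Parallel Relay Channel

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the symmetric Gaussian parallel relay channel, the Combined Amplify-and-Decode Forward (CADF) scheme exceeds the rate that the relays can decode, and pays for the excess with part of the capacity of the second hop. We ask for the best ratio $\kappa$ of gain to payment over all codes and all bandwidth ratios. Let $M\ge2$ be the number of relays, $P_s$ the SNR at each relay, and $S$ the beamforming SNR of the second hop. For $P_s\ge2$ and $S$ above an absolute constant, we prove that $\kappa$ is within a factor $O(\ln S)$ of $\min(S,\,M+\sqrt S)$, uniformly in $M$ and $P_s$. For two relays this gives $\kappa=S^{1/2+o(1)}$, whereas CADF attains at most $0.3$ and the cut-set bound allows $1+S$. The square-root term is achieved, up to a logarithm, by a finite-length inner code that each relay either decodes or erases. As a consequence, we locate up to logarithmic factors the first-hop capacity above which Decode-and-Forward is exactly optimal in the two-phase half-duplex channel with an optimized bandwidth split. This determines the capacity in a range where the cut-set bound is not tight.

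## I. Introduction

### A. Motivation

Relays that decode the whole message can beamform perfectly, but the rate is then limited by what one relay can decode. To go above that rate, the relays must forward signals that depend on their own noise. Such signals are not fully coherent, and they spend part of the second hop on describing noise. Every gain on the first hop therefore has a price on the second.

This paper studies the lowest possible price. It determines how fast the capacity falls when the first hop becomes slightly too narrow for decoding. In a half-duplex system, where bandwidth can be moved between the hops, it also determines whether any scheme is better than decoding.

### B. History

The channel is due to Schein and Gallager [1], who studied Decode-and-Forward (DF), Amplify-and-Forward (AF), and time sharing between them. Gastpar and Vetterli [2] proved asymptotic optimality of AF for many relays. Kochman, Khina, Erez and Zamir [3] allowed the hops to have different bandwidths and introduced Rematch-and-Forward (RF). Changiz Rezaei, Oveis Gharan and Khandani [4] superimposed a DF message on an AF message. They showed that the resulting CADF scheme dominates RF, and that time sharing it with DF (CADF-DF) improves the earlier rates for equal bandwidths. They also applied it to half-duplex relays.

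For equal bandwidths, Niesen and Diggavi [5] approximated the capacity of the symmetric channel within 1.8 bits, and Chern and Özgür [6] approximated that of the asymmetric channel within $O(\log M)$ bits. Parvaresh and Etkin [7] improved the low-SNR rates by letting a decoded layer control the relay functions. Half-duplex schedules in which the relays take turns are treated in [8].

Upper bounds below the cut-set bound are known when the relays have noiseless digital links to the destination. See Wu and Özgür [9] and Liu and Özgür [10] for one relay, and [11], [12] for two. Those models have no beamforming gain to lose.

### C. Contributions and Relation to Previous Works

We define an *exchange rate* $\kappa$ between the hops. It is determined by a derivative of the capacity, so additive approximations of the capacity do not control it. To our knowledge it has not been studied. Our results, all for the symmetric channel, are as follows.

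1. We propose the *Combined Erase-and-Decode Forward (CEDF)* scheme. For $P_s\ge2$, large $S$ and $M\le S$, it attains an exchange rate of order $\sqrt S/\ln S$. The exchange rate of CADF is at most $M/e$. At high SNR, CEDF strictly improves on CADF-DF in part of Schein's original setup.
2. We prove, for all parameters and all codes, that $\kappa\le\sqrt{10M(1+S)}$ and $\kappa=O\big((M+\sqrt S)\ln M\big)$. Together with the lower bounds and a simpler bound of cut-set type, this gives the law stated in the abstract.
3. For the two-phase half-duplex model of [4], we show that DF is optimal exactly when the ratio of the single-relay capacity to the beamforming capacity is at least $\kappa$.

The outer structure of CEDF is the superposition of [4], and can be viewed as the general scheme of [7, Theorem 3] applied to long blocks. Relays that stay silent after a decoding failure are familiar from fading channels [13]. Here there is no fading, and the diversity comes from the finite-length fluctuation of the information density [14]. We also use a soft-covering estimate in the spirit of [15].

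In the converse, the tension between coherence and new information already appears in [5]. Lemma 3 below is a mutual-information version of an inequality of Liu and Özgür [10, eq. (59)], which uses the method of [16]. The main new steps are Lemma 4, which bounds a relay's estimation error by the loss of coherence, and a multiscale argument that makes the bound nearly tight for every $M$.

We do not remove the logarithmic factors. The constants are not optimized, and the absolute rate gain that we prove for CEDF is small.

Section II gives the model. Section III states the bounds and compares the schemes, and Section IV treats the half-duplex channel. Section V concludes. The two main proofs are in the appendices.

### D. Notation

Rates are in nats, and $C(x)\triangleq\frac12\ln(1+x)$. We write $Q(\cdot)$ for the standard Gaussian tail, $h_2(\cdot)$ for the binary entropy, and
$$\operatorname{mmse}(U|V)\triangleq\mathbb E\|U-\mathbb E[U|V]\|^2 .$$
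An absolute constant is one that depends on no channel parameter.

## II. The System Model

We use the model of [3], [4] with $M\ge2$ relays. A code of length $n$ maps a uniform message to $X\in\mathbb R^k$, where $k=\lfloor\rho n\rfloor$. Relay $m$ receives $Y_m$ and sends $U_m=f_m(Y_m)\in\mathbb R^n$, where $f_m$ is an arbitrary measurable map. The destination receives $Y$, and
$$Y_m=X+Z_m,\qquad Y=\sum_{m=1}^M U_m+Z. \tag{1}$$
The noises are independent standard Gaussian vectors. The power constraints are $\mathbb E\|X\|^2\le kP_s$ and $\mathbb E\|U_m\|^2\le nP_r$. We put
$$S\triangleq M^2P_r .$$

For fixed $M$, $P_s$ and $S$, let $C_s(\rho)$ be the capacity per use of the second hop. DF and the cut at the destination give
$$\min\big(\rho C(P_s),\,C(S)\big)\le C_s(\rho)\le C(S).$$
Thus $C_s(\rho)=C(S)$ for $\rho\ge\rho^*\triangleq C(S)/C(P_s)$.

**Definition 1** *The exchange rate $\kappa=\kappa(M,P_s,S)$ is the smallest nonnegative number such that*
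$$C_s(\rho)-\rho C(P_s)\le\kappa\,\big(C(S)-C_s(\rho)\big)\quad\text{for all }\rho>0. \tag{2}$$

Theorem 2 shows that $\kappa$ is finite. To interpret it, let
$$\Delta\triangleq C(S)-\rho C(P_s)$$
be the amount by which DF falls short of $C(S)$. By time sharing, $C_s$ is concave in $\rho$. Hence $(C(S)-C_s(\rho))/\Delta$ is nonincreasing on $(0,\rho^*)$, and
$$\lim_{\rho\uparrow\rho^*}\frac{C(S)-C_s(\rho)}{\Delta}=\frac1{1+\kappa}. \tag{3}$$

**Remark 1** Let $g,\lambda>0$. Suppose that $\min(\rho C(P_s)+xg,\ C(S)-x\lambda)$ is achievable for all small $x>0$ and all $\rho$ near $\rho^*$. Choosing $\rho$ to make the two terms equal gives $\kappa\ge g/\lambda$.

## III. The Bandwidth Mismatch Case

### A. The Combined Erase-and-Decode Forward (CEDF)

As in CADF, the message has two parts, and all relays decode and subtract the first. The second part is carried by inner codewords of energy $B$, at a rate close to the limit of what a relay can decode. A relay that decodes an inner codeword re-encodes it. A relay that fails adds nothing to the first layer in that block.

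Suppose a relay fails with probability $\epsilon$. Ignoring logarithms, a failing relay lacks about $\sqrt B$ nats, while the destination almost always recovers the block from the other relays. The gain is therefore about $\epsilon\sqrt B$ per block. There are two costs. The destination learns the number of failures, which wastes about $\epsilon$ nats. It also loses received energy of order $\epsilon B$, which costs about $\epsilon B/S$ nats. The ratio $\sqrt B/(1+B/S)$ is largest at $B=S$.

**Theorem 1** *There is an absolute constant $B_0$ with the following property. Let $P_s\ge2$, $S\ge20$ and $B\ge\max(B_0,M)$. Then CEDF achieves*
$$R_{CEDF}=\min\left(\rho C(P_s)+\frac{x}{80}\sqrt{\frac{B}{\ln B}},\ \ C(S)-200\,x\Big(\ln B+\frac BS\Big)\right), \tag{4}$$
*subject to:*
$$0\le x\le\frac{\min(\rho,1)}{16B^5}.$$

*Proof:* See Appendix A. ■

### B. The Earlier Coding Schemes

In band $l$ of CADF, let $\alpha_l$ be the bandwidth and $p_l$ the source power of the AF message. Let $u_l=MP_{r,AF_l}/(1+p_l)$ be the power of the forwarded noise at the destination, where $P_{r,AF_l}$ is the AF power of a relay. In these variables, the rate in [4, Theorem 1] is the maximum of
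$$\begin{aligned}\min\Big(&\rho C(P_s)+\sum_l\alpha_l\Big[C\Big(\frac{Mu_lp_l}{1+u_l}\Big)-C(p_l)\Big],\\ &C(S)-\sum_l\alpha_l\big[C(u_l)+C(S)-C(S-(M-1)u_l)\big]\Big)\end{aligned} \tag{5}$$
over nonnegative variables with $\sum_l\alpha_l\le\min(\rho,1)$, $p_l\le P_s$ and $Mu_l(1+p_l)\le S$. Define
$$\kappa_{AF}(M)\triangleq\sup_{u>0}\frac{\ln\big(Mu/(1+u)\big)}{\ln(1+u)}.$$

**Proposition 1** *Every rate $R$ obtained by time sharing CADF schemes, with any allocation of powers and bandwidths, satisfies*
$$R-\rho C(P_s)\le\kappa_{AF}(M)\,\big(C(S)-R\big). \tag{6}$$
*Here $\kappa_{AF}(M)\le M/e$ and $\kappa_{AF}(2)\le0.3$. Conversely, for $P_s\ge1$ and $S\ge12$, CADF shows that $\kappa\ge\min(M,S)/90$.*

*Proof:* We have $C(yp)-C(p)\le\frac12\max(\ln y,0)$. So the first bracket in (5) is at most $\kappa_{AF}C(u_l)$, while the second is at least $C(u_l)$. This proves (6) for one scheme. Summing over the time-shared schemes and using the concavity of $C$ proves it in general.

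The bound $M/e$ follows from $\ln y\le y/e$ and $u/(1+u)\le\ln(1+u)$. For $M=2$, the function $\ln(2u)-1.3\ln(1+u)$ is largest at $u=10/3$, where it is negative.

For the last claim, use one band with $p=1$ and $u=3/(2M-3)\le6/M$. The first bracket equals $\frac12\ln\frac54>0.1$. The second is at most $3/M+6/S\le9/\min(M,S)$. Now apply Remark 1. ■

**Remark 2** Inequality (6) covers DF, AF, bursty AF and CADF-DF. By [4, Theorem 3], it also covers RF and its time sharing with DF. The same proof applies to the binary and ternary schemes of [7, Theorems 1 and 2], after conditioning on the decoded symbol. It also applies to Compress-and-Forward with Gaussian inputs and Gaussian quantization noise of variance $1/u$, whose rate is at most both $\rho C(MuP_s/(1+u))$ and $C(S)-\rho MC(u)$.

**Proposition 2** *Consider Schein's setup, $M=2$ and $\rho=1$. For every $\eta>0$ there are $\Delta_0>0$ and $S_1$ such that, whenever $S\ge S_1$ and $0<\Delta\le\Delta_0$,*
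$$R_{CEDF}\ge C(S)-\eta\Delta,\qquad\text{whereas}\qquad R_{CADF\text{-}DF}\le C(S)-\tfrac{10}{13}\Delta .$$

*Proof:* The second inequality is (6). For the first, put $g=\frac1{80}\sqrt{B/\ln B}$ and $\lambda=200(\ln B+1)$. Fix $B\ge\max(B_0,20)$ with $\lambda\le\eta g$. Choose $\Delta_0$ so that $x=\Delta/(g+\lambda)$ is admissible in Theorem 1 for all $\Delta\le\Delta_0$. Choose $S_1\ge B$ so large that $S\ge S_1$ and $\Delta\le\Delta_0$ force $P_s\ge2$. Then (4) is at least $C(S)-\lambda\Delta/(g+\lambda)$. ■

For fixed small $\Delta$, this improvement does not vanish as the SNR grows.

### C. The Upper Bound

**Theorem 2** *For all $M\ge2$ and all $P_s,S>0$, we have $\kappa\le\bar\kappa(M,S)$, where*
$$\bar\kappa(M,S)\triangleq\min\Big(1+S,\ \ \sqrt{10M(1+S)},\ \ 16\big(M+\sqrt{1+S}\big)\log_2(4M)\Big). \tag{7}$$
*Equivalently, for every $\rho<\rho^*$,*
$$C_s(\rho)\le C(S)-\frac{\Delta}{1+\bar\kappa(M,S)}.$$

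*Proof:* See Appendix B. ■

**Remark 3** For $M=2$, the cut-set bound over all four cuts is
$$\max_{0\le r\le1}\min\Big(\rho C(2P_s),\ \rho C(P_s)+C\big((1-r^2)P_r\big),\ C\big(2(1+r)P_r\big)\Big).$$
The first term is inactive near $\rho^*$. As $r\uparrow1$, the gain in the second term is asymptotic to $(1-r)P_r$, and the loss in the third is asymptotic to $(1-r)P_r/(1+S)$. The cut-set bound therefore gives nothing better than $\kappa\le1+S$. Theorem 2 improves on it whenever $S>19$.

### D. The Order of the Exchange Rate

**Theorem 3** *Let $K\triangleq\min(S,\ M+\sqrt S)$. There are absolute constants $c_1,c_2,S_0>0$ such that, for all $M\ge2$, $P_s\ge2$ and $S\ge S_0$,*
$$\frac{c_1K}{\ln S}\le\kappa\le c_2K\ln S. \tag{8}$$

*Proof:* If $M>S$, then $K=S$. Proposition 1 and Theorem 2 give $S/90\le\kappa\le1+S$.

Let $M\le S$. The upper bound follows from the first and third terms of (7). For the lower bound, take $B=S\ln S$ in Theorem 1. For large $S$ we have $B\ge\max(B_0,M)$, $B/\ln B\ge S/2$ and $\ln B+B/S\le3\ln S$. By Remark 1, $\kappa$ is at least an absolute constant times $\sqrt S/\ln S$. Proposition 1 gives $\kappa\ge M/90$. The larger of these two bounds proves (8). ■

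In terms of the relay power, $K$ has order $M^2P_r$ for $P_r\le1/M$, order $M$ for $1/M\le P_r\le1$, and order $M\sqrt{P_r}$ for $P_r\ge1$. So, under the assumptions of Theorem 3 and up to logarithmic factors, CADF has the optimal exchange rate when $P_r\le1$. It falls short by the factor $\sqrt{P_r}$ when $P_r\ge1$.

## IV. The Half-Duplex Scenario

We follow [4, Remark 1]. All relays listen in one part of the bandwidth and transmit in the rest. The split is chosen in advance, and $P_s$ and $P_r$ remain the powers per channel use. The capacity of this two-phase channel and its best DF rate are
$$C_{HD}=\sup_{\rho>0}\frac{C_s(\rho)}{1+\rho},\qquad R_{DF}=\frac{C(P_s)\,C(S)}{C(P_s)+C(S)}.$$

**Theorem 4** *In the two-phase half-duplex channel, $C_{HD}=R_{DF}$ if and only if $C(P_s)\ge\kappa\,C(S)$. Moreover:*

*i) DF achieves the capacity whenever $C(P_s)\ge\bar\kappa(M,S)\,C(S)$.*

*ii) DF is strictly suboptimal whenever $P_s\ge2$, $S\ge S_0$ and $C(P_s)\le c_1K/2$.*

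*iii) If $M=2$ and $\sqrt{20(1+S)}\le C(P_s)/C(S)<1+S$, the capacity equals $R_{DF}$ and is strictly below the cut-set bound.*

*Proof:* For any $R$ and $\rho$, the inequality $R/(1+\rho)\le R_{DF}$ is equivalent to
$$R-\rho C(P_s)\le\frac{C(P_s)}{C(S)}\,\big(C(S)-R\big). \tag{9}$$
Taking $R=C_s(\rho)$ and comparing with (2) proves the first claim. Part i) follows from Theorem 2. Part ii) follows from Theorem 3 and $C(S)>\frac12\ln S$. In part iii), DF is optimal by part i), and by Remark 3 the cut-set bound violates (9) for some $\rho$ slightly below $\rho^*$. ■

By (6) and (9), CADF with two relays can improve on DF only if $1+P_s<(1+S)^{0.3}$. Theorem 4 shows that, for large $S$, DF remains suboptimal far beyond this point. For fixed $M$, it becomes optimal only at $P_s=\exp\big(S^{1/2+o(1)}\big)$.

## V. Conclusion

For $P_s\ge2$ and large $S$, the exchange rate of the symmetric Gaussian parallel relay channel is $\min(S,M+\sqrt S)$ up to a logarithmic factor. Amplification accounts for the term $M$. The term $\sqrt S$ comes from independent decoding failures at the relays and is limited by the loss of coherence. The same quantity decides when DF achieves the two-phase half-duplex capacity. For two relays, the exact order between $\sqrt S/\ln S$ and $\sqrt S$ remains open.

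# Appendix A

## *Proof of Theorem 1*

All estimates below hold for $B\ge B_0$, uniformly in $2\le M\le B$. Set
$$\mu=\lfloor M/2\rfloor,\qquad \epsilon=\tfrac18B^{-1/\mu},\qquad \tau=Q^{-1}(\epsilon),$$
$$\gamma=\tfrac B2-\tau\sqrt B,\qquad q=\lfloor e^{\gamma}B^{-6}\rfloor,\qquad d=\lceil B^4\rceil,\qquad \theta=x/\epsilon .$$
Then $M\le3\mu$, $\theta d\le\min(\rho,1)$, and
$$\frac1{8B}\le\epsilon\le\frac18,\qquad 1\le\tau\le\sqrt{2\ln(8B)},\qquad 0.45B\le\ln q\le\frac B2 .$$

A *sign codebook of energy $e_0$* consists of $q$ independent vectors, each uniform on $\{\pm\sqrt{e_0/d}\}^d$. Two of its words $c,c'$ with different indices satisfy
$$\mathbb E\,e^{y\langle c,c'\rangle}=\cosh(ye_0/d)^d\le e^{y^2e_0^2/(2d)}. \tag{10}$$

**Lemma 1** *Let $c$ be a sign codebook of energy $e_0$, let $W$ be uniform on $\{1,\dots,q\}$, and let $G\sim\mathcal N(0,\nu I_d)$, all independent. If $e_0/\nu\le0.4B$, then*
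$$h(c(W)+G\,|\,c)\ \ge\ h(G)+\frac{e_0}{2\nu}-B^{-2}\ \ge\ \frac d2\ln\Big(2\pi e\big(\nu+\tfrac{e_0}d\big)\Big)-B^{-2}.$$

*Proof:* The left side equals $h(G)+e_0/(2\nu)$ minus the mean relative entropy of the law of $c(W)+G$ given $c$ with respect to the law of $G$. Relative entropy is at most the $\chi^2$-divergence. With $W'$ an independent copy of $W$, the mean $\chi^2$-divergence is
$$\mathbb E\,e^{\langle c(W),c(W')\rangle/\nu}-1\le\frac{e^{0.4B}}q+e^{0.08B^2/d}-1\le B^{-2}$$
by (10). The second inequality of the lemma is $\ln(1+y)\le y$. ■

*Codebook Construction:*

Reserve $\theta n$ blocks of $d$ channel uses on each hop, ignoring rounding. For each block, independently, draw a sign codebook $a$ of energy $B$ for the source and a sign codebook $b$ of energy $8B$ for the relays.

The first message, of rate $R_1$, has one Gaussian codebook for the source and an independent one shared by the relays. Outside the blocks, their powers are $P_s$ and $S$. In a block, their symbols are
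$$T\sim\mathcal N\big(0,(P_s-B/d)I_d\big),\qquad T'\sim\mathcal N\big(0,(S-8B/d)I_d\big).$$
The second message, of rate $R_2$, has a codebook with one symbol $W$ per block. These symbols are i.i.d. and uniform on $\{1,\dots,q\}$.

*Encoding at the source:*

The source sends $T+a(W)$ in each block, and only its Gaussian codeword elsewhere.

*Decoding and encoding at relay $m$:*

The relay decodes the first message, treating $W$ as noise. In each block it forms $Y_m^\circ=Y_m-T=a(W)+Z_m$ and lists the indices $w$ with
$$\imath_m(w)\triangleq\langle a(w),Y_m^\circ\rangle-B/2>\gamma .$$
If the list has exactly one element $\hat w$, the relay sends $(T'+b(\hat w))/M$. Otherwise it sends $T'/M$. Outside the blocks it sends the shared Gaussian codeword divided by $M$.

Thus in a block $Y=T'+V+Z$, where $V$ is the sum of the terms $b(\hat w)/M$.

*Decoding at the destination:*

The destination decodes the first message and then the second, without using the codebooks $a$. By the union bound, we may analyze it as if all relays had the correct first message. Averaged over the codebooks, each decoder then faces memoryless channels. By the channel coding theorem, the error probability vanishes if
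$$\begin{aligned}R_1&<(\rho-\theta d)C(P_s)+\theta I(T;Y_1|a),\\ R_1&<(1-\theta d)C(S)+\theta I(T';Y|b),\\ R_2&<\theta I(W;Y|T',b).\end{aligned} \tag{11}$$
Here and below, all variables refer to one block.

The power constraints hold on average over the ensemble. To obtain a deterministic code, let a node send zero if its energy exceeds its budget by a factor $1+\eta$. This event has vanishing probability by the law of large numbers. Then lengthen both hops by a fraction $\eta$ of idle uses, and let $\eta\to0$.

*Evaluation of the rates:*

Let $F$ be the number of relays whose list misses $W$. Given $(a,W)$, the variables $\imath_m(W)$ are i.i.d. $\mathcal N(B/2,B)$. Hence $F$ is Binomial$(M,\epsilon)$ and independent of $(a,b,W)$.

Let $\mathcal E$ be the event that some list contains a wrong index. For a wrong index $w$, (10) gives $\mathbb E\,e^{\imath_m(w)}\le2$. By Markov's inequality,
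$$\Pr(\mathcal E)\le2Mqe^{-\gamma}\le2B^{-5}.$$
Outside $\mathcal E$ we have $V=(1-F/M)\,b(W)$.

*1) Equivocation at a relay.* Let $\Lambda=\frac1q\sum_we^{\imath_1(w)}$. This is the likelihood ratio of $Y_1^\circ$ given $a$ against pure noise, so $\Pr(\Lambda<B^{-5})\le B^{-5}$. By Bayes' rule,
$$-\ln P(W|Y_1^\circ,a)=\ln q+\ln\Lambda-\imath_1(W).$$
This quantity is always nonnegative. When $\Lambda\ge B^{-5}$ and $\imath_1(W)\le\gamma-\sqrt B/\tau$, it is at least
$$\sqrt B/\tau-11\ln B-1\ge\sqrt B/(2\tau).$$
The condition on $\imath_1(W)$ has probability $Q(\tau+1/\tau)$. This is at least $e^{-3}\epsilon$, because $-Q'(y)/Q(y)\le y+1$ for $y\ge1$. Therefore
$$H(W|Y_1^\circ,a)\ge\big(e^{-3}\epsilon-B^{-5}\big)\frac{\sqrt B}{2\tau}\ge\frac{\epsilon\sqrt B}{50\tau}. \tag{12}$$

*2) Equivocation at the destination.* We have
$$\Pr(F>M/2)\le2^M\epsilon^{\mu+1}\le\epsilon(8\epsilon)^\mu=\epsilon/B .$$
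Consider the decoder that looks for a unique $w$ with $\langle b(w)/2,\,Y-T'\rangle-B>3B/4$. Apply it to $(1-j/M)b(W)+Z$ for a fixed $j\le M/2$.

The statistic of the true index is Gaussian with mean at least $B$ and variance $2B$, so it fails the test with probability at most $e^{-B/64}$. By (10) and Markov's inequality, some wrong index passes with probability at most $2qe^{-3B/4}\le2e^{-B/4}$.

Adding $\Pr(F>M/2)$ and $\Pr(\mathcal E)$, the total error probability is at most $2\epsilon/B$. Fano's inequality gives
$$H(W|Y,T',b)\le h_2(2\epsilon/B)+\epsilon\le2\epsilon. \tag{13}$$

*3) The first hop.* Apply Lemma 1 with $G=T+Z_1$, whose variance is at least $2.5$. This gives
$$I(T;Y_1|a)=h(Y_1|a)-h(Z_1)-I(W;Y_1^\circ|a)\ge dC(P_s)-B^{-2}-\ln q+H(W|Y_1^\circ,a).$$
With (12) and (13), we obtain
$$I(T;Y_1|a)+I(W;Y|T',b)\ge dC(P_s)+\frac{\epsilon\sqrt B}{50\tau}-2\epsilon-B^{-2}\ge dC(P_s)+\frac{\epsilon}{80}\sqrt{\frac B{\ln B}}. \tag{14}$$

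*4) The second hop.* The law of $a$ is invariant under permutations of the indices. Hence the pair $(F,1_{\mathcal E})$ is independent of $(W,b)$. Put $G=T'+Z$, whose variance is $\nu=1+S-8B/d\ge S\ge20$.

Given $F=j$ and $\mathcal E^c$, Lemma 1 applies with $e_0=8B(1-j/M)^2$. Given $\mathcal E$, the conditional entropy of $Y$ is at least $h(G)$. Also,
$$\mathbb E\big[(1-F/M)^21_{\mathcal E^c}\big]\ge1-2\epsilon-\Pr(\mathcal E)\ge1-3\epsilon .$$
Since conditioning reduces entropy,
$$h(Y|b)\ge h(G)+\frac{4B}{\nu}(1-3\epsilon)-B^{-2}\ge h(Z)+dC(S)-\frac{12\epsilon B}S-B^{-2}.$$
On the other hand,
$$h(Y|T',W,b)-h(Z)\le H(V|W,b)\le H(F)+h_2(\Pr(\mathcal E))+\Pr(\mathcal E)\,M\ln(q+1)\le H(F)+B^{-2}.$$

If $M\le\ln B$, then $H(F)\le M\epsilon\ln(e/\epsilon)\le7\epsilon\ln B$. If $M>\ln B$, then $\epsilon\ge e^{-3}/8$, and $H(F)\le\ln(B+1)\le170\,\epsilon\ln B$. In both cases,
$$I(T',W;Y|b)\ge dC(S)-200\,\epsilon\Big(\ln B+\frac BS\Big). \tag{15}$$

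Substituting (14) and (15) into (11), with $\theta\epsilon=x$, proves Theorem 1. ■

# Appendix B

## *Proof of Theorem 2*

Fix a sequence of codes of rate $R$ with vanishing error probability. Fano's inequality gives $\omega=o(n)$ such that $H(X|Y)\le\omega$ and $nR\le I(X;Y)+\omega$. Define
$$\bar u_m(X)=\mathbb E[U_m|X],\qquad s(X)=\sum_m\bar u_m(X),$$
$$v_m=\mathbb E\|U_m-\bar u_m(X)\|^2,\qquad v=\sum_mv_m,\qquad \ell=h(Y|X)-h(Z).$$
Thus $v$ measures the loss of coherence and $\ell\ge0$ measures the forwarded noise. Put
$$\sigma=\sqrt{1+S},\qquad D=\ell+\frac{(M-1)v}{2\sigma^2}.$$

*The cost on the second hop:*

The $U_m$ are independent given $X$. By the Cauchy–Schwarz inequality and the power constraints,
$$\mathbb E\Big\|\sum_mU_m\Big\|^2\le M\sum_m\mathbb E\|\bar u_m(X)\|^2+v\le nS-(M-1)v .$$
The Gaussian maximum-entropy bound and the concavity of $C$ give $I(X;Y)\le nC(S)-D$. Also, $I(X;Y)\le H(X)=I(X;Y_1)+H(X|Y_1)$. Hence
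$$D\le n\big(C(S)-R\big)+\omega,\qquad n\big(R-\rho C(P_s)\big)\le H(X|Y_1)+\omega. \tag{16}$$
It therefore suffices to prove that $H(X|Y_1)\le\bar\kappa D+o(n)$.

*Auxiliary observations:*

Write $Z=\sum_mN_m$ with independent $N_m\sim\mathcal N(0,I_n/M)$. Let $J_m=U_m+N_m$, so that $Y=\sum_mJ_m$. Let
$$\ell_m=I(Y_m;J_m|X)=h(J_m|X)-h(N_m).$$
The entropy power inequality in Lieb's form [17] states that $h(M^{-1/2}\sum_mJ_m)\ge\frac1M\sum_mh(J_m)$ for independent summands. Applying it given $X$ yields
$$\sum_m\ell_m\le M\ell. \tag{17}$$

Let $G_t=X+N/\sqrt t$, where $N$ is a standard Gaussian vector independent of everything else. For a set $A$ of relays, put $J_A=(J_m)_{m\in A}$ and
$$\Phi(t,A)=H(X|G_t,J_A).$$
Then $\Phi(1,\emptyset)=H(X|Y_1)$, and $\Phi(t,\{1,\dots,M\})\le\omega$ for every $t$.

The I-MMSE identity [18] states that $\frac{d}{dt}I(U;\sqrt tU+N)=\frac12\operatorname{mmse}(U|\sqrt tU+N)$ for square-integrable $U$ independent of $N$. The right side is nonincreasing in $t$. Applied conditionally on $J_A$, this gives
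$$\Phi(t,A)-\Phi(t',A)\le\frac{t'-t}2\operatorname{mmse}(X|G_t,J_A),\qquad t'\ge t. \tag{18}$$

**Lemma 2** *For $t\ge1$, $\operatorname{mmse}(\bar u_m(X)|G_t)\le v_m$ and $\operatorname{mmse}(s(X)|G_t)\le Mv$.*

*Proof:* It suffices to take $t=1$, where $(X,G_1)$ has the law of $(X,Y_m)$. Use the estimators $f_m(G_1)$ and $\sum_mf_m(G_1)$, and the Cauchy–Schwarz inequality. ■

**Lemma 3** *For $\delta>0$, $I(X;J_m|G_{1+\delta})\le\ell_m/\delta$. Consequently, for $A\subseteq A'$,*
$$\Phi(1+\delta,A)-\Phi(1+\delta,A')\le\frac1\delta\sum_{m\in A'}\ell_m. \tag{19}$$

*Proof:* Let $r=(1+\delta)^{-1/2}$ and $p=1-r^2$, and let $N'$ be an independent copy of $N$. Borell's reverse hypercontractive inequality [19] states that, for positive $\psi$,
$$\mathbb E_N\ln\mathbb E_{N'}\psi(rN+\sqrt p\,N')\ge\frac1p\ln\mathbb E\,\psi(N)^p .$$
If $\mathbb E\psi(N)=1$, Jensen's inequality under the measure with density $\psi$ bounds the right side below by
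$$-\frac{1-p}p\,\mathbb E[\psi\ln\psi]=-\frac1\delta\,\mathbb E[\psi\ln\psi].$$

Let $\varphi(j|y)$ and $\pi(j|x)$ be the densities of $J_m$ given $Y_m=y$ and given $X=x$. For fixed $(x,j)$, take $\psi(z)=\varphi(j|x+z)/\pi(j|x)$. This is the density of $Z_m$ given $(X,J_m)=(x,j)$ relative to the standard Gaussian law. So the average of $\mathbb E[\psi\ln\psi]$ over $(X,J_m)$ is $\ell_m$.

The function $\tilde\pi(j|g)=\mathbb E\,\varphi(j|g+\sqrt pN')$ is a conditional density that does not depend on $x$. Since $N$ is independent of $(X,J_m)$,
$$I(X;J_m|G_{1+\delta})\le\mathbb E\ln\frac{\pi(J_m|X)}{\tilde\pi(J_m|X+rN)}\le\frac{\ell_m}\delta .$$

Finally, $G_t,J_1,\dots,J_M$ are independent given $X$. Hence $I(X;J_m|G_t,J_A)\le I(X;J_m|G_t)$, and the chain rule gives (19). ■

The next lemma uses the fact that the destination decodes. It shows that an observer who can estimate the mean received signal $s(X)$ can also estimate $X$.

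**Lemma 4** *For $t\ge1$ and every set $A$,*
$$\operatorname{mmse}(X|G_t,J_A)\le4\operatorname{mmse}(s(X)|G_t,J_A)+2v+4\omega .$$

*Proof:* Denote the two estimation errors by $e_X$ and $e_s$. Draw $X'$ from the posterior of $X$ given $(G_t,J_A)$, conditionally independently of $X$. Then
$$\mathbb E\|X'-X\|^2=2e_X,\qquad \mathbb E\|s(X')-s(X)\|^2=2e_s .$$
We bound $H(X'|X)$ from both sides.

The pairs $(X,G_t)$ and $(X',G_t)$ have the same law, so $\mathbb E\|G_t-X'\|^2=\mathbb E\|G_t-X\|^2$. Expanding the square gives $\mathbb E\langle N,X'-X\rangle=\sqrt t\,e_X$. With $\hat N=\mathbb E[N|X,X']$, the Cauchy–Schwarz inequality then gives $\mathbb E\|\hat N\|^2\ge te_X/2$. A law with mean $z$ has relative entropy at least $\|z\|^2/2$ with respect to the standard Gaussian law. Since $N$ is independent of $X$,
$$H(X'|X)\ge I(N;X'|X)=I(N;X,X')\ge\tfrac12\mathbb E\|\hat N\|^2\ge e_X/4 .$$

Now send $X'$ through the network with fresh noises, and call the output $Y'$. Since $X'$ has the law of $X$, we have $H(X'|Y')\le\omega$. Also, $\mathbb E\|Y'-s(X)\|^2=2e_s+v+n$. Hence
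$$H(X'|X)\le I(X';Y'|X)+\omega\le h\big(Y'-s(X)\big)-h(Z)+\omega\le e_s+\frac v2+\omega .$$
Comparing the two bounds proves the lemma. ■

**Lemma 5** *Let $A$ be a uniformly random set of $j\ge1$ relays, and let $0<\delta\le1$. Then*
$$\mathbb E_A\operatorname{mmse}(X|G_{1+\delta},J_A)\le\frac{18Mv}j+\frac{32M\ell}\delta+4\omega .$$

*Proof:* Write $G=G_{1+\delta}$, $\beta_m=\mathbb E[\bar u_m(X)|G]$ and $\hat U_m=\mathbb E[U_m|G,J_m]$. The I-MMSE identity at SNR $M$, the chain rule and Lemma 3 give
$$\frac M2\,\mathbb E\|U_m-\hat U_m\|^2\le I(U_m;J_m|G)\le I(X;J_m|G)+\ell_m\le\frac{2\ell_m}\delta. \tag{20}$$

Estimate $s(X)$ by $\sum_m\beta_m+\frac Mj\sum_{m\in A}(\hat U_m-\beta_m)$. The error is $\xi_1+\xi_2+\xi_3$, where
$$\xi_1=\frac Mj\sum_{m\in A}(\bar u_m-\beta_m)-\sum_{m=1}^M(\bar u_m-\beta_m),$$
$$\xi_2=\frac Mj\sum_{m\in A}(U_m-\bar u_m),\qquad \xi_3=\frac Mj\sum_{m\in A}(\hat U_m-U_m).$$

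The variance formula for sampling without replacement and Lemma 2 give
$$\mathbb E\|\xi_1\|^2\le\frac Mj\sum_m\mathbb E\|\bar u_m-\beta_m\|^2\le\frac{Mv}j .$$
Given $(X,G,A)$, the terms of $\xi_2$ are independent and centered. So $\xi_2$ is orthogonal to $\xi_1$, and $\mathbb E\|\xi_2\|^2=Mv/j$. By the Cauchy–Schwarz inequality, (20) and (17),
$$\mathbb E\|\xi_3\|^2\le M\sum_m\mathbb E\|U_m-\hat U_m\|^2\le\frac{4M\ell}\delta .$$
The mean squared error is therefore at most $4Mv/j+8M\ell/\delta$. Apply Lemma 4 and use $v\le Mv/j$. ■

*The first term of (7):*

Relabel the relays so that $v_1$ is the largest $v_m$, and let $v'=v-v_1\le(M-1)v/M$. Subtracting $\sum_mf_m(Y_1)$ from $Y$ and using the maximum-entropy bound gives
$$H(X|Y_1)\le I(X;Y|Y_1)+\omega\le\frac12\mathbb E\Big\|\sum_{m\ne1}\big(U_m-f_m(Y_1)\big)\Big\|^2+\omega .$$
Given $X$, the sums $\sum_{m\ne1}U_m$ and $\sum_{m\ne1}f_m(Y_1)$ are independent and have the same mean. The expectation is thus at most $v'+(M-1)v'\le(M-1)v$. Hence $H(X|Y_1)\le(1+S)D+\omega$.

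*The second term of (7):*

Raise $t$ from $1$ to $1+\delta$, and then reveal all the $J_m$. By (17), (18) and Lemmas 2–4,
$$H(X|Y_1)\le\delta(2M+1)v+\frac{M\ell}\delta+(2\delta+1)\omega .$$
Use $2M+1\le5(M-1)$ and take $\delta=\sqrt{M/10}/\sigma$. The right side is then at most $\sqrt{10M}\,\sigma D+o(n)$.

*The third term of (7):*

We now alternate between raising $t$ and revealing more relays. Let
$$\delta_0=\frac1{6\sigma},\qquad L=\big\lfloor\log_2\min(M,6\sigma)\big\rfloor,\qquad \delta_i=2^i\delta_0\le1\quad(0\le i\le L).$$
Let $A_i$ be the first $2^i$ relays in a uniformly random order. Put $\delta_{-1}=0$ and $A_{-1}=\emptyset$. For $0\le i\le L$, averaging over the order gives
$$\mathbb E\big[\Phi(1+\delta_{i-1},A_{i-1})-\Phi(1+\delta_i,A_{i-1})\big]\le9\delta_0Mv+16M\ell+2\omega, \tag{21}$$
$$\mathbb E\big[\Phi(1+\delta_i,A_{i-1})-\Phi(1+\delta_i,A_i)\big]\le\frac{2^i\ell}{\delta_i}=\frac{\ell}{\delta_0}. \tag{22}$$
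For $i=0$, (21) follows from (18) and Lemmas 2 and 4. For $i\ge1$, it follows from (18) and Lemma 5 with $j=2^{i-1}$ and $\delta=\delta_{i-1}$. Inequality (22) follows from (19) and (17).

Since $\delta_L>\frac12\min(M\delta_0,1)$, revealing the remaining relays gives
$$\Phi(1+\delta_L,A_L)\le\frac{M\ell}{\delta_L}+\omega\le(12\sigma+2M)\ell+\omega. \tag{23}$$

Because $M\le2(M-1)$, we have $9\delta_0Mv+\ell/\delta_0\le6\sigma D$. Summing (21)–(23) and using $\ell\le D$ yields
$$\begin{aligned}H(X|Y_1)&\le\big[(L+1)(6\sigma+16M)+12\sigma+2M\big]D+(2L+3)\omega\\ &\le16(M+\sigma)\log_2(4M)\,D+o(n).\end{aligned}$$

Substituting the three bounds into (16) and letting $n\to\infty$ proves Theorem 2. ■
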